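# A SHORT PROOF OF CONSISTENCY FOR ACE-TYPE METHODS

Claude

*Autonomous unpublished manuscript*

Koyak (1990) showed that, under a nonsingularity assumption and a compactness assumption, sieve estimates of optimal transformations from an i.i.d. sample are strongly consistent in $\mathbf L^2$. His result covers bounded regression sieves and regularized sieves of suitably slow growth. We derive both cases from one elementary lemma, which needs only Hoeffding's inequality and the Borel–Cantelli lemma. No series is truncated and no random eigenvalue is estimated. For bounded regression sieves, the hypotheses and growth rates are Koyak's. For regularized sieves of order $k$ on the unit cube, the density hypothesis is weakened to a positive lower bound on the marginal densities, and the roughness bound may grow like $N^\tau$ for $0<\tau<k-1/2$, in place of $0<\tau<(2k-1)/(4k)$.

*AMS subject classifications.* Primary 62H12; secondary 62G05.

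*Key words and phrases.* ACE, optimal transformations, sieves, strong consistency.

## 1. Introduction

A minimizer of an empirical criterion is usually shown to be consistent by way of a uniform law of large numbers. In the problems that grew out of the ACE algorithm of Breiman and Friedman (1985), two things complicate this plan. The class of candidate transformations may be infinite dimensional. It is also random, because each candidate is standardized on the sample.

The consistency theorem of Koyak (1990) overcomes both difficulties. It consists of a general criterion (his Theorem 2.1) and its verification for two kinds of sieve (his Theorems 3.1 and 3.2). Most of the work lies in the last of these. We prove all three under the same numbers.

The simplification comes from measuring a function $f=c+\sum a_re_r$, with the $e_r$ uniformly bounded, by
$$Q(f)=\sum r^pa_r^2,\qquad p\text{ slightly larger than }1,$$
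whichever sieve it belongs to. The weights allow one union bound to cover all pairs $e_r,e_s$, so infinite series cost no more than finite sums. Moreover, sample variance 1 forces a fixed lower bound on $Q(f)$, and this places the random sieve under a deterministic one without further probability estimates.

### 1.1. *Least squares criteria*

Let $\mathbf C$ be the set of positive definite symmetric $M\times M$ matrices. To each $U\in\mathbf C$ is attached a nonempty set $\mathbf A(U)$ of $M\times\ell$ matrices. The map $U\mapsto\mathbf A(U)$ is continuous in the Hausdorff distance $h$, and the union of its values over any compact subset of $\mathbf C$ is compact. Put
$$T(U)=\inf_{A\in\mathbf A(U)}(\operatorname{trace}A'UA)^{1/2}.$$
Regression, canonical correlation and principal components correspond to particular choices of $\mathbf A$.

Since $\operatorname{trace}A'UA$ is Lipschitz in $(A,U)$ on bounded sets, we have
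$$|T^2(U)-T^2(V)|\le \text{const}\cdot\{\|U-V\|+h(\mathbf A(U),\mathbf A(V))\}$$
on each compact subset of $\mathbf C$. Thus $T$ is continuous. No other property of $T$ will be used.

### 1.2. *Optimal transformations*

Let $\mathbf X^{(1)},\mathbf X^{(2)},\ldots$ be independent copies of $\mathbf X=(X_1,\ldots,X_M)'$, which has law $F$. Write $\mu$, $\sigma^2$ and $U$ for mean, variance and covariance matrix under $F$. Write $\hat\mu$, $\hat\sigma^2$ and $\hat U$ for the same quantities under the empirical law of the first $N$ observations.

A *transformation* is a vector $\phi=(\phi_1(x_1),\ldots,\phi_M(x_M))'$ of square integrable Borel functions. We use the Hilbert norm $\|\phi\|^2=\sum_j\mu(\phi_j^2)$, and $d(\phi,\Psi)$ is the corresponding distance from $\phi$ to a set $\Psi$. Let
$$\Phi=\{\phi:\mu(\phi_j)=0,\ \sigma(\phi_j)=1\text{ for all }j\},$$
$$\hat\Phi_N=\{\phi:\hat\mu(\phi_j)=0,\ \hat\sigma(\phi_j)=1\text{ for all }j\}.$$
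The population and sample criteria are $\zeta(\phi)=T(U(\phi))$ and $\hat\zeta_N(\phi)=T(\hat U(\phi))$. Set $\zeta^*=\inf_\Phi\zeta$. The target of estimation is the set $\Phi^*=\{\phi\in\Phi:\zeta(\phi)=\zeta^*\}$.

### 1.3. *Assumptions*

The following are Koyak's standing assumptions. They enter only in Theorem 2.1.

**ASSUMPTION 1.** The closure $K$ of $\{U(\phi):\phi\in\Phi\}$ lies in $\mathbf C$.

**ASSUMPTION 2.** If a sequence $\phi^{(n)}\in\Phi$ converges weakly and $\zeta(\phi^{(n)})\to\zeta^*$, then it converges in norm.

## 2. Sieves and consistency

The *stochastic image* of $\phi\in\Phi$ is the element $\hat\phi\in\hat\Phi_N$ with $\hat\phi_j=(\phi_j-\hat\mu(\phi_j))/\hat\sigma(\phi_j)$, provided no denominator vanishes. The set of stochastic images of members of $\Psi$ is written $\operatorname{Stoch}(\Psi)$. The next two definitions are Koyak's.

**DEFINITION 2.1.** Random sets $S_N\subset\hat\Phi_N$ form a *stochastic sieve* if

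(i) for each $\phi\in\Phi$, $d(\phi,S_N)\to0$ a.s.;

(ii) almost surely, $\inf_{\hat\phi\in S_N}\min_j\sigma(\hat\phi_j)>0$ for all large $N$.

**DEFINITION 2.2.** A stochastic sieve is *uniformly $\mathbf L^2$ consistent* (UL2C) if there are nonrandom sets $\Psi^{(N)}\subset\Phi$ such that, almost surely, $S_N\subset\operatorname{Stoch}(\Psi^{(N)})$ for every $N$ and
$$\Delta_N=\sup_{\phi\in\Psi^{(N)}}\Big\{\sum_j|\hat\mu(\phi_j)|+\sum_{i,j}|\hat\mu(\phi_i\phi_j)-\mu(\phi_i\phi_j)|\Big\}\to0.$$

If $\Delta_N\to0$, then $\hat\mu(\phi_j)\to0$ and $\hat\sigma(\phi_j)\to1$ uniformly on $\Psi^{(N)}$. Hence for large $N$ every $\phi\in\Psi^{(N)}$ has a stochastic image $\hat\phi$, and
$$\sup_{\phi\in\Psi^{(N)}}\big\{\|\hat\phi-\phi\|+\|\hat U(\hat\phi)-U(\phi)\|\big\}\to0.\tag{2.1}$$

Let $\hat\zeta_N^*=\inf_{S_N}\hat\zeta_N$. Let $\hat\phi^{(N)}\in S_N$ attain this infimum, either exactly or to within $o(1)$.

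**THEOREM 2.1.** *Under Assumptions 1 and 2, if $\{S_N\}$ is a UL2C sieve, then almost surely $\hat\zeta_N^*\to\zeta^*$ and $d(\hat\phi^{(N)},\Phi^*)\to0$.*

**PROOF.** The set $\Phi$ is bounded and norm closed, and $\zeta$ is norm continuous on it. By weak sequential compactness and Assumption 2, every minimizing sequence for $\zeta$ has a subsequence converging in norm to a point of $\Phi^*$. Hence $\Phi^*$ is nonempty, and the distance from any minimizing sequence to $\Phi^*$ tends to 0.

Fix $\phi^*\in\Phi^*$. The rest of the argument takes place on an event of probability 1. Choose $\hat\psi^{(N)}\in S_N$ converging to $\phi^*$, and let $\phi^{(N)},\psi^{(N)}\in\Psi^{(N)}$ have stochastic images $\hat\phi^{(N)},\hat\psi^{(N)}$. By (2.1), $\psi^{(N)}\to\phi^*$.

The set $K$ is compact, so $T$ is defined and uniformly continuous on a neighborhood of it. By (2.1) again, $\hat\zeta_N$ is eventually defined on all of $S_N$, and $\hat\zeta_N(\hat\phi)-\zeta(\phi)\to0$ uniformly on $\Psi^{(N)}$. Therefore
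$$\zeta^*\le\zeta(\phi^{(N)})=\hat\zeta_N^*+o(1)\le\hat\zeta_N(\hat\psi^{(N)})+o(1)=\zeta(\psi^{(N)})+o(1)=\zeta^*+o(1).$$
So $\hat\zeta_N^*\to\zeta^*$, and $\phi^{(N)}$ is a minimizing sequence. Since $\|\hat\phi^{(N)}-\phi^{(N)}\|\to0$, the second claim follows. □

## 3. Two consistent sieves

Throughout, $m_N=[N^\tau]$ with $\tau>0$. Both theorems of this section are proved in the Appendix. Under Assumptions 1 and 2, each yields consistency through Theorem 2.1.

### 3.1. *Bounded regression sieves*

Let $\beta_{m,rj}(x_j)$, for $m\ge1$, $1\le r\le m$ and $1\le j\le M$, be uniformly bounded Borel functions with two properties.

(B1) Every $\phi\in\Phi$ is the limit in norm, as $m\to\infty$, of transformations whose $j$th coordinates lie in the span of the functions $\beta_{m,rj}-\mu(\beta_{m,rj})$, $r\le m$.

(B2) For some $\alpha\ge0$ and every $j$, the least eigenvalue $\lambda_{m,j}$ of the covariance matrix of $(\beta_{m,rj}(X_j))_{r\le m}$ satisfies $\liminf_m m^\alpha\lambda_{m,j}>0$.

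Let $S_N$ consist of those $\hat\phi\in\hat\Phi_N$ for which each $\hat\phi_j$ lies in the span of the functions $\beta_{m_N,rj}-\hat\mu(\beta_{m_N,rj})$, $r\le m_N$.

**THEOREM 3.1.** *Assume* (B1), (B2) *and $0<\tau<1/(2+2\alpha)$. Then $\{S_N\}$ is a UL2C sieve. For any $0\le\gamma<\frac12-\tau(1+\alpha)$, the sets $\Psi^{(N)}$ can be chosen so that $N^\gamma\Delta_N\to0$ a.s.*

The last assertion is Koyak's Corollary 3.1a.

### 3.2. *Regularized sieves*

Fix an integer $k\ge1$. Let $\mathbf W_k^{(m)}$ be the set of $f\in C^{k-1}[0,1]$ whose odd derivatives of order less than $k$ vanish at 0 and 1, and which have a piecewise continuous $k$th derivative satisfying
$$\int_0^1f^{(k)}(x)^2\,dx\le m.$$
Now let $S_N$ consist of those $\hat\phi\in\hat\Phi_N$ with every coordinate in $\mathbf W_k^{(m_N)}$.

**THEOREM 3.2.** *Suppose that each $X_j$ takes values in $[0,1]$ and has a density at least $\delta>0$ there. If $0<\tau<k-\frac12$, then $\{S_N\}$ is a UL2C sieve. For any $0\le\gamma<\frac12-\tau/(2k-1)$, the sets $\Psi^{(N)}$ can be chosen so that $N^\gamma\Delta_N\to0$ a.s.*

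This contains Koyak's Theorem 3.2, which requires a density on the cube bounded away from both 0 and $\infty$, together with $\tau<(2k-1)/(4k)$. The bound on $\tau$ rises from $1/4$ to $1/2$ when $k=1$, and from $3/8$ to $3/2$ when $k=2$.

## 4. Discussion

The proof of Theorem 2.1 is the usual comparison argument for minimizers, and is Koyak's in condensed form. Applying Hoeffding's inequality to products of basis functions, and expanding in cosines, are also taken from Koyak (1990), who follows Geman (1981).

The saving is in the verification of the UL2C property. Koyak treats the two sieves separately. For the regularized sieve he truncates the cosine series at two different levels. The first truncation, with a bound on the spectral radius of a random Gram matrix, keeps the population variances away from zero. Here the deterministic inequalities (A.2) and (A.8) do that job. The second truncation splits the error in a product moment into seven terms, whose rates must then be balanced. Here (A.5) bounds that error directly, for both sieves.

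The closest later work concerns empirical inner products. Fukumizu, Bach and Gretton (2007) prove consistency of kernel canonical correlation using convergence of empirical covariance operators in Hilbert–Schmidt norm. Inequality (A.5) is an almost sure, coordinatewise counterpart of that estimate. Tan, Buja and Ma (2015) prove consistency of kernel additive principal components. Both papers treat penalized estimators for particular criteria, with convergence in probability. Burman (1991) obtains rates of convergence for spline estimates in ACE regression.

Sharper deviation bounds than ours are available from chaining [van de Geer (2014)] and from matrix concentration [Cohen, Davenport and Leviatan (2013)]. The present proof needs neither tool, and we do not claim that our ranges for $\tau$ are optimal. We also leave aside Koyak's Corollaries 3.1b and 3.2a, which concern the speed of convergence of $\hat\zeta_N^*$ when $T$ is differentiable.

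The individual devices used below are known. Union bounds with index-dependent thresholds are standard. So is interpolation through a norm just strong enough to control the supremum; see, for example, Fischer and Steinwart (2020). The contribution here is to observe that these two devices, with the constraint $\hat\sigma=1$, suffice for both sieves.

## APPENDIX

We use the inequality of Hoeffding (1963) in this form: if $|g|\le b$, then for $t>0$,
$$\operatorname{Prob}\{|\hat\mu(g)-\mu(g)|>tN^{-1/2}\}\le2\exp\{-t^2/(2b^2)\}.$$

Fix $0<\varepsilon<1/3$, and put $p=1+3\varepsilon$ and $\kappa=\sum_{r\ge1}r^{-1-\varepsilon}$. Let $e_{rj}(x_j)$, for $r\ge1$ and $j\le M$, be nonrandom functions with $\mu(e_{rj})=0$ and $|e_{rj}|\le B$. The functions may depend on $N$, but the constant $B\ge1$ may not.

By a *series* in $x_j$ we mean a function $f=c+\sum_{r\ge1}a_re_{rj}$, given with its coefficients, for which $Q(f)=\sum_r r^pa_r^2$ is finite. By the Cauchy–Schwarz inequality,
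$$\Big(\sum_r r^\varepsilon|a_r|\Big)^2\le\kappa Q(f).\tag{A.1}$$
Thus a series converges absolutely and uniformly, and $c=\mu(f)$. Also $\hat\sigma^2(f)\le\sup|f-c|^2\le\kappa B^2Q(f)$. With $q=1/(\kappa B^2)$, this gives
$$\hat\sigma(f)=1\quad\Longrightarrow\quad Q(f)\ge q.\tag{A.2}$$

**LEMMA A.1.** *Let $C,\rho>0$, and let $\Psi^{(N)}$ be the set of $\phi\in\Phi$ whose coordinates are series with $Q(\phi_j)\le CN^\rho$.*

(a) *Almost surely, $\Delta_N=O(N^{\rho+\varepsilon-1/2})$.*

(b) *Suppose that every coordinate $f$ of $\hat\phi\in\hat\Phi_N$ is a series with*
$$Q(f)\le CN^\rho\sigma^2(f).\tag{A.3}$$
*Then every coordinate has $\sigma^2(f)\ge q/(CN^\rho)$, and $\hat\phi\in\operatorname{Stoch}(\Psi^{(N)})$.*

**PROOF.** (a) Consider the inequalities
$$|\hat\mu(e_{ri})|\le\frac{(Nr)^\varepsilon}{\sqrt N},\qquad|\hat\mu(e_{ri}e_{sj})-\mu(e_{ri}e_{sj})|\le\frac{(Nrs)^\varepsilon}{\sqrt N}.\tag{A.4}$$
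The second fails with probability at most $2\exp\{-(Nrs)^{2\varepsilon}/(2B^4)\}=O((Nrs)^{-2})$. The same bound with $s=1$ applies to the first. These bounds are summable over $N,r,s,i,j$. By the Borel–Cantelli lemma, almost surely (A.4) holds for all $r,s,i,j$ once $N$ is large.

For such $N$, let $f$ and $g$ be any series with mean zero. Expanding term by term and applying (A.4) and (A.1), we get
$$|\hat\mu(f)|\le N^{\varepsilon-1/2}\sqrt{\kappa Q(f)},\qquad|\hat\mu(fg)-\mu(fg)|\le\kappa N^{\varepsilon-1/2}\sqrt{Q(f)Q(g)}.\tag{A.5}$$
This proves (a).

(b) The variance bound follows from (A.2) and (A.3). The functions $(f-\mu(f))/\sigma(f)$ have $Q=Q(f)/\sigma^2(f)\le CN^\rho$. They therefore form an element of $\Psi^{(N)}$, whose stochastic image is $\hat\phi$. □

To prove either theorem, it now suffices to verify (A.3) on $S_N$ with $\rho+\varepsilon+\gamma<\frac12$, and to check the approximation property in Definition 2.1(i).

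**PROOF OF THEOREM 3.1.** Write $m=m_N$. Take $e_{rj}=\beta_{m,rj}-\mu(\beta_{m,rj})$ for $r\le m$, and $e_{rj}=0$ otherwise. By (B2), there are nonrandom $C$ and $N_0$ such that for $N\ge N_0$, every $f=c+\sum_{r\le m}a_re_{rj}$ satisfies
$$Q(f)\le m^p\sum_r a_r^2\le Cm^{p+\alpha}\sigma^2(f).\tag{A.6}$$
This gives (A.3) with $\rho=\tau(p+\alpha)$. As $\varepsilon\downarrow0$, $\rho$ tends to $\tau(1+\alpha)$, so we can fix $\varepsilon$ with $\rho+\varepsilon+\gamma<\frac12$.

Given $\phi\in\Phi$, rescale the approximants in (B1) to have unit variances. They still converge to $\phi$, and by (A.6) they belong to $\Psi^{(N)}$ for large $N$. By (2.1), almost surely their stochastic images eventually exist and converge to $\phi$. These images lie in $S_N$.

For the finitely many $N<N_0$, take $\Psi^{(N)}=\Phi$. The sums $\sum_{r\le m}a_re_{rj}$ of variance zero form a finite-dimensional space, so almost surely all of them vanish on the sample. Then $\hat\sigma(f)=1$ implies $\sigma(f)>0$, and $S_N\subset\operatorname{Stoch}(\Phi)$. □

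**PROOF OF THEOREM 3.2.** Write $m=m_N$ and take $e_{rj}=\cos\pi rx_j-\mu(\cos\pi rX_j)$. Let $f$ be a coordinate of an element of $S_N$, and put $a_r=2\int_0^1f(x)\cos\pi rx\,dx$.

Integrate by parts $k$ times. Each boundary term contains a sine or an odd derivative of $f$ of order less than $k$, and so vanishes. Thus $(\pi r)^ka_r$ is, up to sign, the $r$th sine coefficient ($k$ odd) or cosine coefficient ($k$ even) of $f^{(k)}$. Bessel's inequality, applied to $f^{(k)}$ and to $f-\mu(f)$, gives
$$\sum_{r\ge1}r^{2k}a_r^2\le\frac{2m}{\pi^{2k}}\le m,\qquad\sum_{r\ge1}a_r^2\le2\int_0^1(f-\mu(f))^2\,dx\le\frac2\delta\,\sigma^2(f).\tag{A.7}$$
By the first bound, the cosine expansion of the continuous function $f$ converges uniformly to $f$. Since $p<2k$, $f$ is a series in our sense.

Put $\theta=p/(2k)\in(0,1)$. By (A.2) and Hölder's inequality,
$$q^\theta Q(f)^{1-\theta}\le Q(f)=\sum_r(r^{2k}a_r^2)^\theta(a_r^2)^{1-\theta}\le m^\theta\Big(\frac2\delta\,\sigma^2(f)\Big)^{1-\theta}.\tag{A.8}$$
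Raising the outer terms to the power $1/(1-\theta)$ gives (A.3), for every $N$, with $\rho=\tau p/(2k-p)$. As $\varepsilon\downarrow0$, $\rho$ tends to $\tau/(2k-1)$, so we can fix $\varepsilon$ with $\rho+\varepsilon+\gamma<\frac12$.

It remains to check approximation. Cosine polynomials are dense in $C[0,1]$ by Weierstrass's theorem, and hence in $\mathbf L^2$ of each marginal law. So the $\psi\in\Phi$ whose coordinates are cosine polynomials are dense in $\Phi$. Each such $\psi$ lies in $\Psi^{(N)}$ for large $N$. On the event $\Delta_N\to0$, its stochastic images converge to $\psi$ by (2.1). They satisfy the endpoint conditions, and their $k$th derivatives stay bounded because $\hat\sigma(\psi_j)\to1$. They therefore lie in $S_N$ eventually. On this event $d(\psi,S_N)\to0$ for a dense set of $\psi$, and hence for every element of $\Phi$. □

**REMARK.** The proof of Theorem 2.1 uses the inclusion $S_N\subset\operatorname{Stoch}(\Psi^{(N)})$ only for large $N$. If no more than this is asked, and $0<\tau<\frac12$, the regularized sieve needs no density hypothesis.

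To see this, choose $\varepsilon$ with $\tau+\varepsilon<\frac12$. The first bound in (A.7) gives $Q(f)\le N^\tau$ for every coordinate $f$ of an element of $S_N$. Applying (A.5) to $f-\mu(f)$, we find that almost surely, for large $N$ and all such $f$,
$$|1-\sigma^2(f)|\le2\kappa N^{\tau+\varepsilon-1/2}\le\tfrac12.$$
Hence (A.3) eventually holds with $C=2$ and $\rho=\tau$. The approximation step made no use of a density. So under Assumptions 1 and 2, the regularized estimate is consistent for any $F$ on the unit cube when $0<\tau<\frac12$. This range contains Koyak's for every $k$.
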